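# Lyapunov Exponents and the Regularity of the Optimal Tracking Value Function for Continuous Time Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate dynamic programming methods for trajectory tracking treat the optimal value function as a continuously differentiable function of the tracking error and the desired state. This paper examines that hypothesis near zero tracking error, for smooth control affine systems with feasible desired trajectories and a uniformly stabilizable linearization. At almost every desired state, with respect to any ergodic measure of the reference generator with largest Lyapunov exponent $\Lambda>0$, the Hölder exponent of the value function is at least $2\alpha/\Lambda$, where $\alpha$ is the optimal decay rate of the linearized error. Under nonresonance conditions, equality holds for a generic state weight or a generic plant, with no hyperbolicity assumption on the generator. Differentiability can therefore fail, although polynomial critics with arbitrarily small Bellman error still exist.

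## I. Introduction

Approximate dynamic programming (ADP) computes a feedback policy from a parametric approximation of the optimal value function. In continuous time, the parameters are tuned using the residual of the Hamilton-Jacobi-Bellman (HJB) equation, called the Bellman error. Since the residual contains the gradient of the approximation, the analysis usually requires a continuously differentiable value function. For regulation of a smooth system with a stabilizable linearization, this requirement is met near the equilibrium [1].

For tracking, the value function depends on time. Kamalapurkar, Dinh, Bhasin, and Dixon [2] remove this dependence by concatenating the tracking error with the state of the reference generator, following a discrete time construction in [3]. A discounted formulation is developed in [4]. The HJB equation in [2] contains the derivative of the value function with respect to the desired state, and that derivative is assumed to exist. However, the generator cannot be controlled, so nearby desired trajectories may separate regardless of the policy. It is natural to ask how smooth the value function actually is.

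Several related results are available. Optimal regulation with a neutrally stable generator is studied in [5], and continuous Riccati solutions over a compact nonlinear generator are constructed in discrete time in [6]. Hölder bounds and nondifferentiable examples for the discounted value of a fixed policy are given in [7], [8], and nondifferentiable value functions of switched linear systems are constructed in [9]. These results do not determine the regularity of the undiscounted tracking value function.

The closest results concern invariant graphs of driven systems. Lower bounds on their smoothness in terms of a ratio of rates go back to the section theorems in [10], and appear in terms of Lyapunov exponents in [11], [12]. Theorem 1 below is a bound of that type. Converse results are given in [13]–[16]. They treat uniformly hyperbolic dynamics, which excludes most generators of practical interest.

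In this paper, the question is answered near zero tracking error, for smooth data, feasible desired trajectories, and a uniformly stabilizable linearization. Theorem 1 bounds the Hölder exponent from below by $2\alpha/\Lambda$. The main result, Theorem 2, shows that this is the exact exponent for generic data in the sense of Baire, provided the ergodic measure is nonresonant. It allows an arbitrary smooth generator, any state and input dimensions, and exponents of any size. The proof replaces hyperbolic structure with a counting argument, a sign-definite variation of the Riccati equation, and a random perturbation. Theorem 3 gives the resulting approximation rates for polynomial critics.

## II. Formulation of the regularity problem

Consider a plant and a reference generator
$$\dot x=f(x)+g(x)u,\qquad \dot y=h(y),$$
where $x,y\in\mathbb R^n$ and $u\in\mathbb R^m$. The desired state $y$ is denoted by $x_d$ in [2]. Let $\phi_t$ be the flow of $h$, and let $e\triangleq x-y$.

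**Assumption 1.** The functions $f,g,h$ are $C^\infty$. The set $M\subset\mathbb R^n$ is the closure of a bounded domain with smooth boundary, and $\phi_t(M)\subset M$ for $t\ge0$. On $M$, $g$ has full column rank and $f+gu_d=h$, where $u_d\triangleq(g^Tg)^{-1}g^T(h-f)$.

With $\mu\triangleq u-u_d(y)$, the error dynamics are
$$\dot e=a(e,y)+g(y+e)\mu,\qquad a(e,y)\triangleq f(y+e)-f(y)+\big(g(y+e)-g(y)\big)u_d(y).\tag{1}$$
The optimal value function is
$$V^*(e_0,y)\triangleq\inf_\mu\int_0^\infty\big(e^TQ(\phi_ty)e+\mu^TR\mu\big)\,dt,\qquad e(0)=e_0,\tag{2}$$
where $R$ is constant and positive definite, and $Q$ is smooth and positive definite. The problem in [2] has constant $Q$. The linearization of (1) at $e=0$ has input matrix $g(y)$ and state matrix $A\triangleq Dh-g\,Du_d$.

**Assumption 2.** There is a continuous $K_0:M\to\mathbb R^{m\times n}$ such that $\dot\xi=(A-gK_0)(\phi_ty)\xi$ is exponentially stable, uniformly in $y\in M$.

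Assumption 2 always holds if $m=n$. Let $X$ denote differentiation along $\phi_t$. By linear quadratic theory [17], the Riccati equation
$$XP+A^TP+PA-PgR^{-1}g^TP+Q=0\tag{3}$$
has a unique bounded, uniformly positive definite solution $P$ on $M$. It is continuous, being the uniform limit of the finite horizon solutions. Let $K\triangleq R^{-1}g^TP$ and $A_c\triangleq A-gK$. The transition matrix $\Phi_t(y)$ of $\dot\xi=A_c(\phi_ty)\xi$ satisfies $\|\Phi_t(y)\|\le C\mathrm e^{-\alpha_0t}$ for some $\alpha_0>0$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

For an ergodic invariant probability measure $\nu$ of $\phi_t$ on $M$, the limits
$$\alpha(\nu)\triangleq-\lim_{t\to\infty}\tfrac1t\log\|\Phi_t(y)\|,\qquad \Lambda(\nu)\triangleq\lim_{t\to\infty}\tfrac1t\log\|D\phi_t(y)\|$$
exist and are constant $\nu$-almost everywhere (a.e.). Define
$$\theta(\nu)\triangleq\frac{2\alpha(\nu)}{\Lambda(\nu)},\qquad \theta^*\triangleq\inf_\nu\theta(\nu),$$
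with $\theta(\nu)=\infty$ if $\Lambda(\nu)\le0$. Since $\alpha\ge\alpha_0$ and $\Lambda\le\max_M\|Dh\|$, it follows that $\theta^*>0$.

A function $\varphi$ has *order $r$ at $x$, with constant $C_0$,* if there is a polynomial $\pi$ of degree at most $r$, with coefficients bounded by $C_0$, such that
$$|\varphi(x')-\pi(x'-x)|\le C_0|x'-x|^r$$
throughout its domain. The *Hölder exponent* $H(y)$ of the value function is the supremum of those $r$ for which $V^*(e,\cdot)$ has order $r$ at $y$, with a common constant, for all $e$ in some ball around the origin.

## III. Regularity analysis

The value function is smooth as a function of the entire desired trajectory, and it depends only weakly on the distant future. Lemmas 2 and 3 quantify these two facts. Lemma 4 combines them to build local polynomial approximations, which Lemma 1 converts into regularity.

For a step $\tau>0$ and $t\in\tau\mathbb N$, define
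$$W_t(y)\triangleq\prod_{0\le i<t/\tau}\|\Phi_\tau(\phi_{i\tau}y)\|,\qquad \Theta_t(y)\triangleq\prod_{0\le i<t/\tau}\max\big(2,\|D\phi_\tau(\phi_{i\tau}y)\|\big).$$
Constants in this section may depend on $\tau$ and on orders of differentiation.

**Lemma 1** (cf. [18]). Let $\varphi$ be bounded on $M$, or on the product of a closed ball and $M$, and let $r>0$ be a noninteger. Suppose that for all small $\delta$, $\varphi$ is within $C\delta^r$ of a polynomial of degree at most $J$ on the part of the domain within distance $\delta$ of $x$. Then $\varphi$ has order $r$ at $x$. If the hypothesis is uniform in $x$, so is the conclusion, and $\varphi\in C^r$.

*Proof.* Let $\pi_i$ be the polynomial for $\delta_i=2^{-i}$, expanded about $x$. The part of the domain within $\delta_i$ of $x$ contains a ball of radius $c\delta_i$. Hence the coefficients of degree $k$ of $\pi_{i+1}-\pi_i$ are $O(\delta_i^{r-k})$. For $k<r$, the coefficients of $\pi_i$ converge with error $O(\delta_i^{r-k})$. For $k>r$, they are $O(\delta_i^{r-k})$. The limits for $k<r$ define the required polynomial. Uniform expansions of order $r$ characterize $C^r$ [18]. ∎

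For a bounded continuous path $z:[0,\infty)\to\mathbb R^n$ close to $M$, let $\mathcal V(e_0,z)$ be the value of (1)–(2) with the desired trajectory replaced by $z$. Let $z_y(s)\triangleq\phi_sy$, so that $V^*(e_0,y)=\mathcal V(e_0,z_y)$.

**Lemma 2.** There is $\varrho>0$, independent of $\tau$, such that the following hold for $y\in M$, $|e_0|\le\varrho$, and $\|z-z_y\|_\infty\le\varrho$. The infimum is attained, $\mathcal V$ is $C^\infty$, and each derivative of $\mathcal V$ is bounded uniformly in $y$. Furthermore, $\mathcal V\le C|e_0|^2$, $\partial_e^2V^*(0,y)=2P(y)$, and the optimal trajectory satisfies
$$|e(t)|\le C\,W_t(y)\exp\big(Ct\|z-z_y\|_\infty\big),\qquad t\in\tau\mathbb N.\tag{4}$$

*Proof.* Write $\mu=-K(\phi_sy)e+w$ with $w\in L^2$, and regard (1) as an equation for $e\in H^1(0,\infty)$. The equation is smooth in $(e,e_0,z,w)$, because $a(0,\cdot)=0$ and $H^1$ embeds in both $L^2$ and the bounded continuous functions. Its linearization in $e$ at $(0,0,z_y,0)$ is $e\mapsto(\dot e-A_ce,e(0))$, whose inverse is bounded uniformly in $y$. By the implicit function theorem, $e$ and the cost $\mathcal J$ are smooth functions of $(e_0,z,w)$ on a neighborhood of fixed size, with uniform bounds on their derivatives.

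For $z=z_y$, completion of squares in (3) shows that the quadratic part of $\mathcal J$ is
$$e_0^TP(y)e_0+\int_0^\infty w^TRw\,ds.$$
Thus, $\mathcal J$ is uniformly convex in $w$ on a fixed ball. A second use of the implicit function theorem gives a smooth minimizer $w(e_0,z)$ in that ball, with $w(0,z)=0$ and $\partial_{e_0}w(0,z_y)=0$. Its cost is at most $C|e_0|^2$.

This minimizer is global. Indeed, any control with cost at most $C|e_0|^2$ has $\|e\|_2+\|\mu\|_2\le C|e_0|$. While $|e|\le1$, (1) gives $\frac d{ds}|e|^2\le C(|e|^2+|\mu|^2)$. For small $e_0$, therefore, $\|e\|_\infty+\|e\|_{H^1}+\|w\|_2\le C|e_0|$, and the competitor lies in the neighborhood above.

Taylor expansion of the optimal trajectory gives
$$\sup_s|e(s)-\Phi_s(y)e_0|\le C|e_0|\big(|e_0|+\|z-z_y\|_\infty\big).\tag{5}$$
Select $\varrho$ so small that optimal trajectories remain in the region where these conclusions hold. By the principle of optimality, (5) can be restarted at any time. Restarting with a fixed step for which $\|\Phi\|\le1/4$, and decreasing $\varrho$ once more, yields uniform exponential decay of $e$. Restarting with step $\tau$ yields
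$$|e((i+1)\tau)|\le\|\Phi_\tau(\phi_{i\tau}y)\|\big(1+C|e(i\tau)|+C\|z-z_y\|_\infty\big)|e(i\tau)|.$$
Since $\sum_i|e(i\tau)|\le C$, multiplication gives (4). ∎

In the following, $B\triangleq\{e:|e|\le\varrho\}$.

**Lemma 3.** If $y\in M$, $t\in\tau\mathbb N$, and $|y'-y|\le c/\Theta_t(y)$ with $c$ small, then $\|D^k\phi_s(y')\|\le C\Theta_t(y)^k$ for $0\le s\le t$ and each $k\ge1$.

*Proof.* Write $\Theta^{(i)}=\Theta_{i\tau}(y)$ and $d_i=|\phi_{i\tau}y'-\phi_{i\tau}y|$. Then
$$d_{i+1}\le(\Theta^{(i+1)}/\Theta^{(i)})(1+Cd_i)d_i.$$
Induction gives $d_i\le2c\,\Theta^{(i)}/\Theta_t\le2c\,2^{i-t/\tau}$ and $\prod_i(1+Cd_i)\le2$. Hence, along the trajectory of $y'$, the derivative of the flow from step $i$ to step $j$ has norm at most $2\Theta^{(j)}/\Theta^{(i)}$. This proves the case $k=1$.

For $k\ge2$, the chain rule and induction on $k$ give $D^k\phi_{(i+1)\tau}=D\phi_\tau\,D^k\phi_{i\tau}+O((\Theta^{(i)})^k)$. Since $\Theta^{(i+1)}\ge2\Theta^{(i)}$,
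$$\|D^k\phi_{j\tau}(y')\|\le C\sum_{i<j}\Theta^{(j)}(\Theta^{(i)})^{k-1}\le C(\Theta^{(j)})^k.$$
Intermediate times change only the constant. ∎

**Lemma 4.** Let $0<r<r'$, with $r$ a noninteger. Suppose that $W_t(y)^2\le C_1\Theta_t(y)^{-r'}$ for all $t\in\tau\mathbb N$. Then $V^*$ and each derivative $\partial_e^lV^*$ have order $r$ at every point of $B\times\{y\}$. The constant depends on $y$ only through $C_1$.

*Proof.* Fix a small $\epsilon>0$. Given a small $\delta$, let $t\in\tau\mathbb N$ be the largest time for which $\Theta\triangleq\Theta_t(y)\le\delta^{-1/(1+\epsilon)}$. Then $\Theta\ge c\,\delta^{-1/(1+\epsilon)}$ and $\Theta\ge2^{t/\tau}$. For $|y'-y|\le\delta$, define
$$z^{y'}(s)\triangleq\phi_sy+\phi_{\min(s,t)}y'-\phi_{\min(s,t)}y,\qquad U(e,y')\triangleq\mathcal V(e,z^{y'}).$$
By Lemma 3, $\|z^{y'}-z_y\|_\infty\le C\Theta^{-\epsilon}$. By Lemmas 2 and 3, the derivatives of order $k$ of $\partial_e^lU$ are bounded by $C\Theta^k$. On a ball of radius $\delta$, the function $\partial_e^lU$ is therefore within $C\Theta^{-\epsilon(J+1)}$ of its Taylor polynomial of degree $J$.

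For $y'\in M$, the paths $z^{y'}$ and $z_{y'}$ agree on $[0,t]$. Using the optimal control for one path until time $t$, and continuing optimally for the other, gives
$$|V^*(e,y')-U(e,y')|\le C\max\big(|e_1(t)|^2,|e_2(t)|^2\big),$$
where $e_1,e_2$ are the two optimal trajectories. By (4), the right side is at most $C(W_t(y')^2+W_t(y)^2)$. Uniform continuity of $\log\|\Phi_\tau\|$ gives $W_t(y')\le\mathrm e^{o(t)}W_t(y)$, uniformly in $y$. Hence $|V^*-U|\le C\Theta^{-r'+\epsilon}$ for all $e\in B$.

All $e$-derivatives of $V^*-U$ are bounded. The interpolation inequality between $C^0(B)$ and a sufficiently high $C^k(B)$ then gives $|\partial_e^l(V^*-U)|\le C\Theta^{-r'+2\epsilon}$. Select $\epsilon$ so that $(r'-2\epsilon)/(1+\epsilon)>r$, select $J$ large, and apply Lemma 1. ∎

To state the result, define the policy and the Bellman error of a function $V(e,y)$ as
$$\mu_V\triangleq-\tfrac12R^{-1}g(y+e)^T\partial_eV^T,\qquad \mathcal H(V)\triangleq XV+\partial_eV\,a+e^TQe-\mu_V^TR\mu_V,$$
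where $X$ acts on $y$. For smooth $V$, these are the policy and the Bellman error used in [2].

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

(a) The functions $V^*$ and $\partial_e^lV^*$ belong to $C^r(B\times M)$ for all $l$ and all $r<\theta^*$.

(b) For every ergodic $\nu$, $H(y)\ge\theta(\nu)$ for $\nu$-a.e. $y$.

(c) For $|e|<\varrho$, the derivative $XV^*$ exists and $\mathcal H(V^*)=0$.

*Proof.* (a) Let $r<r'<\theta^*$. The family
$$F_t\triangleq2\log\|\Phi_t\|+r'\log^+\|D\phi_t\|$$
is continuous and subadditive. For such a family, $\lim t^{-1}\max_MF_t$ equals the supremum of its growth rates over ergodic measures [19]. These rates are at most $-2\alpha_0(1-r'/\theta^*)<0$. Thus, $F_\tau\le-r'\log2$ on $M$ for some $\tau$, which gives $W_t^2\le\Theta_t^{-r'}$ everywhere. Lemmas 4 and 1 apply.

(b) By Birkhoff's theorem, the limits of $t^{-1}\log W_t$ and $t^{-1}\log\Theta_t$ are conditional expectations of $\tau^{-1}\log\|\Phi_\tau\|$ and $\tau^{-1}\log\max(2,\|D\phi_\tau\|)$. As $\tau\to\infty$, these converge in $L^1(\nu)$ to $-\alpha$ and $\Lambda^+\triangleq\max(\Lambda,0)$, and hence converge a.e. along a subsequence. Consequently, for a.e. $y$ and every $\epsilon>0$, there are $\tau$ and $C$ such that
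$$W_t(y)\le C\mathrm e^{-(\alpha-\epsilon)t},\qquad \Theta_t(y)\le C\mathrm e^{(\Lambda^++\epsilon)t}.\tag{6}$$
Lemma 4 therefore applies with any $r'<\theta(\nu)$.

(c) For small $s$, the principle of optimality gives
$$V^*(e_0,y)-V^*(e_0,\phi_sy)\le\int_0^s\big(e^TQe+\mu^TR\mu+\partial_eV^*(e(\sigma),\phi_sy)\,\dot e(\sigma)\big)\,d\sigma,$$
with equality for the optimal control. For an upper bound, use the constant control $\mu_{V^*}(e_0,y)$. For a lower bound, use the optimal trajectory and minimize the integrand over $\mu$. Divide by $s$ and use the continuity of $\partial_eV^*$. The right derivative along the flow exists, satisfies $\mathcal H(V^*)=0$, and is continuous. Hence $V^*$ is continuously differentiable along the flow. ∎

## IV. Sharpness analysis

The bound in the previous section is not attained for every plant. For example, $V^*$ is independent of $y$ when the plant is linear and $Q$ is constant. This section shows that additional smoothness is exceptional. Lemma 5 reduces the question to the Riccati solution. Lemma 6 finds a perturbation that produces roughness at a given point, and Lemma 7 finds one perturbation that works at most points.

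**Lemma 5.** If $H(y)>r$, then $P$ has order $r$ at $y$. If $V^*$ is $C^{r'}$ near $(0,y)$ for some $r'>r$, then $P$ has order $r$, with a common constant, at all points of $M$ near $y$.

*Proof.* It suffices to consider noninteger $r$. By Lemma 2, for each $J$ there are finite difference coefficients $c_i$ such that
$$v^TP(y')v=\eta^{-2}\sum_{i=0}^Jc_iV^*(i\eta v,y')+O(\eta^{J-1}),$$
uniformly in $y'\in M$ and unit vectors $v$. Suppose that the functions $V^*(e,\cdot)$ have order $r'>r$ at $y$, and set $\eta=\delta^\epsilon$. On the $\delta$-ball, $v^TPv$ is then within $C(\delta^{r'-2\epsilon}+\delta^{\epsilon(J-1)})$ of a polynomial of degree at most $r'$. Select $\epsilon$ small and $J$ large, and apply Lemma 1. In the second case, the constants are locally uniform. ∎

### A. Perturbations and nonresonance conditions

The generator is held fixed, and two families of data are considered.

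- **Weight family.** The plant is fixed, and $Q_\gamma\triangleq(1+\gamma)Q$ with $\gamma\in C^\infty(M,\mathbb R)$.
- **Plant family.** The weights are fixed, and may be constant. On $M$, $g_\gamma\triangleq g+\gamma$ and $f_\gamma\triangleq f-\gamma u_d$, with $\gamma\in C^\infty(M,\mathbb R^{n\times m})$. Any smooth extension outside $M$ may be used.

Both families leave $u_d$ unchanged on $M$. The set $\mathcal P$ of parameters for which $Q_\gamma$ is positive definite and Assumptions 1 and 2 hold is open in a Fréchet space, and hence is a Baire space.

An ergodic measure $\nu$ with $\Lambda(\nu)>0$ and $\nu(\partial M)=0$ is called *nonresonant* for $\gamma$ if the following conditions hold.

- **(N1)** If $\nu$ is a point mass, then $\theta(\nu)$ is not an integer.
- **(N2)** In the plant family, $-\alpha(\nu)$ is not a Lyapunov exponent of $D\phi_t$ with respect to $\nu$.

In the weight family, therefore, no condition is imposed on exponents unless $\nu$ sits at an equilibrium.

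Fix $\gamma_0\in\mathcal P$, and let $P$, $K$, $g$, and $\Phi$ refer to $\gamma_0$. Substituting $P+Y$ into (3) for the parameter $\gamma_0+\psi$ gives the fixed point equation
$$Y(y)=\int_0^\infty\Phi_s(y)^T\,\mathcal N(Y,\psi)(\phi_sy)\,\Phi_s(y)\,ds.$$
Here $\mathcal N$ is polynomial with continuous coefficients, $\mathcal N(0,0)=0$, and $\partial_Y\mathcal N(0,0)=0$. By the implicit function theorem and uniqueness in (3), $\gamma\mapsto P_\gamma$ is smooth near $\gamma_0$ in the uniform norms. Its derivative in the direction $\psi$ is
$$\int_0^\infty\Phi_s^T\,S_\psi(\phi_sy)\,\Phi_s\,ds,\tag{7}$$
where the two families give, respectively,
$$S_\psi=\psi L^TL,\quad L\triangleq Q^{1/2},\qquad\text{and}\qquad S_\psi=-P\psi L-L^T\psi^TP,\quad L\triangleq Du_d+K.$$
By Theorem 1, $P$ and $L$ are Hölder continuous with some exponent $\theta_0\in(0,1)$.

Let $\nu$ be nonresonant for $\gamma_0$, with exponents $\alpha,\Lambda,\theta$. For a small $\kappa>0$ and a large $T$, define
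$$k\triangleq\lfloor\theta\rfloor,\qquad c_0\triangleq(5+4\theta)/\theta_0,\qquad \rho\triangleq\mathrm e^{-c_0\kappa T}.$$
Let $\{x_j\}$ be a maximal $\rho/2$-separated subset of $M$. Let $\chi_j(x)\triangleq\chi((x-x_j)/\rho)$, where $0\le\chi\le1$ is smooth, equals one on the unit ball, and vanishes outside the ball of radius two.

Set $\psi_j\triangleq\chi_j$ in the weight family, and $\psi_j\triangleq-\frac12\chi_jP(x_j)^{-1}L(x_j)^T$ in the plant family. In both cases, $S_{\psi_j}=\chi_j(L^TL+O(\rho^{\theta_0}))$. By (7), the derivative of $\operatorname{tr}P_\gamma$ in the direction $\psi_j$ is
$$p_j(y)=\int_0^\infty\chi_j(\phi_sy)\Big(\|L(\phi_sy)\Phi_s(y)\|_F^2+O(\rho^{\theta_0})\|\Phi_s(y)\|^2\Big)ds.\tag{8}$$

### B. Generic exponent

In this subsection, terms $o(t)$ may depend on $y$.

**Lemma 6.** Let $\kappa$ be sufficiently small. For $\nu$-a.e. $y$ and all large $T$, there are a time $t\in[T,2T]$, an index $j$, and a linear functional $\Delta$ on $C(M)$, of norm at most $C\mathrm e^{2k(\Lambda+\kappa)T}$, such that
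$$\Delta p_j\ge\rho\,\mathrm e^{-2\alpha t-o(t)}.\tag{9}$$
Furthermore, if $\varphi$ has order $r\in[k,k+1)$ at $y$ with constant $C_0$, then
$$|\Delta\varphi|\le CC_0\,\mathrm e^{-r\Lambda t}.\tag{10}$$

*Proof.* The flow is invertible on the support of $\nu$. The multiplicative ergodic theorem [20] therefore gives invariant splittings for $D\phi_t$ and $\Phi_t$. Growth is uniform on each subspace, and the angles between subspaces decay subexponentially. Take an interior point $y$ at which these statements and (6) hold.

*Step 1: Selection of $t$.* Let $E$ be the subspace on which $\Phi_t$ has exponent $-\alpha$. The restriction $L|_E$ is nonzero on a set of positive measure. This is clear in the weight family. In the plant family, $A_c=Dh-gL$. If $L|_E$ vanished a.e., solutions starting in $E$ would also solve $\dot\xi=Dh\,\xi$, contradicting (N2).

By the ergodic theorem, for a.e. $y$ and all large $T$, the trajectory visits a fixed set $\{\|L|_E\|\ge c\}$ at some $t\in[T,2T]$. At that time,
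$$\|L(\phi_ty)\Phi_t(y)\|\ge\mathrm e^{-\alpha t-o(t)}.\tag{11}$$

*Step 2: Nearby trajectories.* Let $\delta\triangleq\mathrm e^{-(\Lambda+\kappa)t}$. For $|w|\le\delta$ and $s\le t$,
$$|\phi_s(y+w)-\phi_sy|\le\mathrm e^{\Lambda s+o(t)}|w|,\tag{12}$$
$$|\phi_t(y+w)-\phi_ty-D\phi_t(y)w|\le\mathrm e^{-2\kappa t+o(t)},\tag{13}$$
$$\|\Phi_s(y+w)-\Phi_s(y)\|\le\mathrm e^{-\alpha s-\theta_0\kappa t+o(t)}.\tag{14}$$
The first two bounds follow from Lemma 3 and (6), since $\epsilon$ is arbitrary. For (14), write both matrices as products of blocks $\Phi_\tau$. By (12) and Hölder continuity, corresponding blocks differ by at most $\mathrm e^{-\theta_0\kappa t+o(t)}$. Expanding the product and using (6) gives the bound. These estimates hold for all large times, and not only for the time selected in Step 1.

Let $v$ be a unit vector in the subspace of $D\phi_t$ with exponent $\Lambda$. Set $\delta'\triangleq\delta^2$ if $\nu$ is a point mass, and $\delta'\triangleq\delta$ otherwise. Define the nodes
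$$y_i\triangleq y+\frac{i}{k+1}\delta'v,\qquad i=0,\dots,k.$$
Set $t'\triangleq2t$ for a point mass, and $t'\triangleq2\alpha t/\alpha_0$ otherwise. Let $\mathcal O$ be the union of the trajectories of the nodes over $[0,t']$. The next two steps find $y'=y+\sigma\delta v$, with $\sigma\in[0,1]$, such that $x'\triangleq\phi_ty'$ satisfies
$$\operatorname{dist}(x',\mathcal O)\ge\mathrm e^{-2\kappa t},\qquad |h(x')|\ge\mathrm e^{-\kappa t-o(t)}.\tag{15}$$

*Step 3: The case of a point mass.* Take $\sigma=1$. By (13), $|x'-y|=\mathrm e^{-\kappa t+o(t)}$. By (12) with $2t$ in place of $t$, the set $\mathcal O$ lies within $\mathrm e^{-2\kappa t+o(t)}$ of $y$. This gives the first bound in (15). The matrix $Dh(y)$ is invertible on the invariant subspace containing $v$, so (13) also gives the second.

*Step 4: All other measures.* By ergodicity, $h(y)\ne0$ a.e. The vector $D\phi_s(y)h(y)=h(\phi_sy)$ is bounded for $s\in\mathbb R$, so it lies in the subspace with exponent zero. Thus, $|h(\phi_ty)|=\mathrm e^{o(t)}$, and the angle between the lines spanned by $h(\phi_ty)$ and $D\phi_t(y)v$ is at least $\mathrm e^{-o(t)}$. The second bound in (15) follows from (12), for every $\sigma$.

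Let $N=\lceil\mathrm e^{\kappa t/2}\rceil$, and suppose that the first bound fails at all the points
$$q_l=\phi_t(y+l\delta v/N),\qquad l=1,\dots,N.$$
Divide $\mathcal O$ into $O(t\mathrm e^{\kappa t/4})$ arcs, each of duration at most $\mathrm e^{-\kappa t/4}$. There are fewer arcs than points, so two points $q_l,q_{l'}$ lie within $\mathrm e^{-2\kappa t}$ of the same arc.

By (13), their difference has length at least $\mathrm e^{-3\kappa t/2-o(t)}$. Its direction is within $\mathrm e^{-\kappa t/2+o(t)}$ of the line spanned by $D\phi_t(y)v$. It is also within $\mathrm e^{-\kappa t/2+o(t)}$ of the direction of a chord of the arc. The arc lies within $C\mathrm e^{-\kappa t/4}$ of $\phi_ty$, so its chords make an angle at most $\mathrm e^{-\kappa t/4+o(t)}$ with the line spanned by $h(\phi_ty)$. This contradicts the lower bound on the angle, and (15) follows.

*Step 5: Estimates of $p_j$.* Select $j$ with $|x'-x_j|\le\rho/2$. Since $\rho\le\mathrm e^{-5\kappa t/2}$, the support of $\chi_j$ is at distance at least $\frac12\mathrm e^{-2\kappa t}$ from $\mathcal O$, and $|h|\ge\mathrm e^{-\kappa t-o(t)}$ on it. For the nodes, only times after $t'$ contribute to (8). Hence
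$$|p_j(y_i)|\le C\|\Phi_{t'}(y_i)\|^2\le\mathrm e^{-4\alpha t+o(t)}.\tag{16}$$
For a point mass, this uses (14) at time $2t$. Otherwise, it uses the decay rate $\alpha_0$.

For $y'$, one has $\chi_j(\phi_sy')=1$ on $[t-c\rho,t]$. By (11), (12), and (14), $\|L(\phi_sy')\Phi_s(y')\|\ge\mathrm e^{-\alpha t-o(t)}$ on this interval. The nonnegative term in (8) therefore contributes at least $\rho\,\mathrm e^{-2\alpha t-o(t)}$.

To bound the remaining term, note from (12) that the trajectory of $y'$ does not meet the support before $t_1\triangleq(1-2\kappa/\Lambda)t$. There is also a fixed $s_0>0$ such that $|h(\phi_sx)-h(x)|\le|h(x)|/2$ for $x\in M$ and $0\le s\le s_0$. During a time $s_0$ after any visit, the trajectory thus moves monotonically in one direction, and spends at most $\rho\,\mathrm e^{\kappa t+o(t)}$ in the support. Summing over such intervals, and using uniform decay after $t_1$, bounds the remaining term by
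$$\rho^{1+\theta_0}\mathrm e^{\kappa t+o(t)}\|\Phi_{t_1}(y')\|^2\le\rho^{1+\theta_0}\mathrm e^{-2\alpha t+(1+2\theta)\kappa t+o(t)}.$$
Since $\rho^{\theta_0}\le\mathrm e^{-(5/2+2\theta)\kappa t}$, this is negligible, and
$$p_j(y')\ge\rho\,\mathrm e^{-2\alpha t-o(t)}.\tag{17}$$

*Step 6: The functional.* Define $\Delta\varphi\triangleq\varphi(y')-\sum_i\lambda_i\varphi(y_i)$, where $\lambda_i$ are the Lagrange interpolation coefficients on the line through the nodes. Then $\Delta$ annihilates polynomials of degree at most $k$, and $|\lambda_i|\le C(\delta/\delta')^k$. This gives the norm bound. It also gives (10), because $(\delta/\delta')^k\delta'^{\,r}\le\delta^r$.

Finally, $\rho\ge\mathrm e^{-c_0\kappa t}$. Hence (16) and (17) imply (9) if $c_0\kappa<2\alpha$ and, for a point mass, $(k+c_0)\kappa<2\alpha-k\Lambda$. The last quantity is positive by (N1). ∎

Let $G_\gamma(r,C_0)$ be the set of points at which $\operatorname{tr}P_\gamma$ has order $r$ with constant $C_0$. The set $\{(\gamma,y):y\in G_\gamma(r,C_0)\}$ is closed, because $P_\gamma(y)$ is jointly continuous and the polynomial coefficients range over a compact set.

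**Lemma 7.** Let $\nu$ be nonresonant for $\gamma_0$, let $r>\theta(\nu)$ at $\gamma_0$, and let $C_0>0$. On every neighborhood of $\gamma_0$, the infimum of $\nu(G_\gamma(r,C_0))$ is zero.

*Proof.* After decreasing $r$ and adjusting $C_0$, assume $r<k+1$. The neighborhood contains a $C^\ell$ ball around $\gamma_0$ for some $\ell$. Select $\kappa$ as in Lemma 6 and such that
$$2\alpha+(\ell+4)c_0\kappa<r\Lambda.\tag{18}$$
Let $\xi_j$ be uniform on $[-1,1]$ and $s$ uniform on $[0,1]$, all independent. Define
$$\psi\triangleq\rho^{\ell+1}\sum_j\xi_j\psi_j,\qquad\gamma\triangleq\gamma_0+s\psi.$$
The supports have bounded overlap, so $\|\psi\|_{C^\ell}\le C\rho$. Thus, $\gamma$ lies in the neighborhood for large $T$. The distribution of $\gamma$ does not depend on $y$.

Fix $y$, $\Delta$, and $j$ as in Lemma 6. Let $b\triangleq\Delta p_j$ and $F(s)\triangleq\Delta\operatorname{tr}P_{\gamma_0+s\psi}$. Then $F'(0)=\rho^{\ell+1}\sum_i\xi_i\Delta p_i$. Conditioning on all variables except $\xi_j$ shows that $|F'(0)|\ge\rho^{\ell+2}b$ with probability at least $1-\rho$.

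Let $F_J$ be the Taylor polynomial of $F$ of degree $J$ at zero. Smooth dependence on $\gamma$ and (9) give, for a sufficiently large fixed $J$,
$$\max_{[0,1]}|F-F_J|\le C\mathrm e^{2k(\Lambda+\kappa)T}\rho^{J+1}=o(\rho^{\ell+3}b).$$
By the Remez and Markov inequalities [21], if $|F_J|\le\varepsilon$ on a subset of $[0,1]$ of measure $\beta$, then $|F_J'(0)|\le2J^2(4/\beta)^J\varepsilon$. Take $\varepsilon=\rho^{\ell+3}b$. With probability at least $1-C\rho^{1/J}$,
$$|F(s)|\ge\tfrac12\rho^{\ell+3}b\ge\mathrm e^{-(2\alpha+(\ell+4)c_0\kappa)t-o(t)}.$$
By (10) and (18), this excludes $y\in G_\gamma(r,C_0)$ for large $T$.

Hence, for a.e. $y$, the probability that $y\in G_\gamma(r,C_0)$ tends to zero. By Fubini's theorem and dominated convergence, so does the expectation of $\nu(G_\gamma(r,C_0))$. ∎

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and consider either family. All exponents below are evaluated at $\gamma$.

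(a) For each ergodic $\nu$, there is a residual set $\mathcal R_\nu\subset\mathcal P$ such that, whenever $\gamma\in\mathcal R_\nu$ and $\nu$ is nonresonant for $\gamma$,
$$H(y)=\frac{2\alpha(\nu)}{\Lambda(\nu)}\qquad\text{for $\nu$-a.e. }y.$$

(b) There is a residual set $\mathcal R\subset\mathcal P$ with the following property. If $\gamma\in\mathcal R$, $\nu$ is any nonresonant measure for $\gamma$, and $r>\theta(\nu)$, then $V^*$ is not $C^r$ in any neighborhood of any point of $\{0\}\times\operatorname{supp}\nu$.

(c) In the weight family, suppose that $h$ points strictly inward on $\partial M$, that $\gamma\in\mathcal R$, and that $\theta^*$ is finite and not an integer. Then $\sup\{r:V^*\in C^r(B\times M)\}=\theta^*$.

*Proof.* (a) For rational $r>0$ and positive integers $C_0$ and $i$, the set
$$\{\gamma:\nu(G_\gamma(r,C_0))\ge1/i\}$$
is closed by Fatou's lemma. Let $\mathcal R_\nu$ be the complement of the union of the boundaries of these sets. It is residual. If $\gamma\in\mathcal R_\nu$ belongs to one of the sets, then it is an interior point, and Lemma 7 forces $r\le\theta(\nu)$. Thus, $\nu(G_\gamma(r,C_0))=0$ whenever $r>\theta(\nu)$. Lemma 5 gives $H\le\theta(\nu)$ a.e., and Theorem 1 gives the reverse inequality.

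(b) Define $\mathcal R$ in the same way from the closed sets $\{\gamma:\mathcal U\subset G_\gamma(r,C_0)\}$, where $\mathcal U$ ranges over a countable base of $M$. Suppose that the conclusion fails. By Lemma 5, $\gamma$ belongs to one of these sets, with a rational $r>\theta(\nu)$ and with $\mathcal U$ meeting the support of $\nu$. Then $\nu(G_{\gamma'}(r,C_0))\ge\nu(\mathcal U)>0$ for all $\gamma'$ near $\gamma$, contradicting Lemma 7.

(c) No invariant measure charges $\partial M$. Every ergodic measure with $\theta(\nu)$ sufficiently close to $\theta^*$ is therefore nonresonant. Combine (b) with Theorem 1(a). ∎

## V. Consequences for value function approximation

Theorems 1 and 2 identify the generators for which the differentiability hypothesis holds near zero error for all plants.

**Corollary 1.** Suppose that $h$ points strictly inward on $\partial M$. If $\Lambda(\nu)\le0$ for every ergodic $\nu$, then $V^*\in C^\infty(B\times M)$ whenever Assumptions 1 and 2 hold. If $\Lambda(\nu)>0$ for some $\nu$, there are constant weights and fully actuated plants, arbitrarily $C^\infty$-close on $M$ to $\dot x=u$, for which $V^*$ is not Lipschitz near any point of $\{0\}\times\operatorname{supp}\nu$.

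*Proof.* In the first case, $\theta^*=\infty$. In the second, take $f=0$, $g=R=I$, and $Q=q^2I$, where $0<q<\Lambda(\nu)/2$ and $-q$ is not a Lyapunov exponent of $\nu$. Then $P=qI$ and $A_c=-qI$. For small $\gamma$ in the plant family, $A_c$ is uniformly close to $-qI$, so $\alpha(\nu)$ is close to $q$. Thus, $\nu$ is nonresonant and $\theta(\nu)<1$. Select $\gamma\in\mathcal R$ and apply Theorem 2(b). ∎

The loss of smoothness does not require chaos. Consider
$$\dot x=-x^3+u,\qquad\dot y=4y-y^3,\qquad Q=R=1,\qquad M=[-3,3],$$
which satisfies Assumptions 1 and 2 of [2]. Here $A=-3y^2$, $0<c\le P\le1$, and $P(0)=1$. Equation (3) becomes $X(1-P)=(1+P)(1-P)-6y^2P$. Therefore,
$$1-P(y)\ge6\int_0^\infty\mathrm e^{-2t}(\phi_ty)^2P(\phi_ty)\,dt\ge c|y|^{1/2}$$
for small $y$, because $|\phi_ty|\ge1$ after time $\frac14\log(1/|y|)+C$. Lemma 5 and Theorem 1(b) give $H(0)=1/2$. Thus, $V^*$ is not $C^1$ in any neighborhood of the origin.

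When $V^*$ is not $C^1$, the uniform bound on the gradient of the reconstruction error used in [2] is unavailable. However, the Bellman error involves only $\partial_eV$ and the single derivative $XV$. The next theorem shows that these can still be approximated.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, and let $\mathcal X$ be a compact subset of the interior of $B\times M$.

(a) For each $0<r<\theta^*$, there are polynomials $\hat V_d$ of degree at most $d$ such that, on $\mathcal X$,
$$|\hat V_d-V^*|+|\mu_{\hat V_d}-\mu_{V^*}|+|\mathcal H(\hat V_d)|\le Cd^{-r}.$$

(b) Let $\gamma\in\mathcal R$, let $\nu$ be nonresonant for $\gamma$, and suppose that the interior of $\mathcal X$ meets $\{0\}\times\operatorname{supp}\nu$. For $r>\theta(\nu)$, no sequence of polynomials of degree at most $d$ approximates $V^*$ uniformly on $\mathcal X$ with error $O(d^{-r})$. If $\theta(\nu)<1$, then $\sup_{\mathcal X}|\partial_y\hat V|\to\infty$ along every sequence of $C^1$ functions $\hat V$ that converges uniformly to $V^*$ on $\mathcal X$.

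*Proof.* (a) Select a noninteger $r'\in(r,\theta^*)$. By Theorem 1(a) and (c), the functions $V^*$, $\partial_eV^*$, and $XV^*$ are $C^{r'}$. Since $XV^*$ is continuous, it agrees with the distributional derivative $h\cdot\partial_yV^*$.

Let $\omega_\delta$ be a compactly supported mollifier at scale $\delta$ in the variable $\zeta=(e,y)$, with vanishing moments of orders $1,\dots,\lceil r'\rceil$. Mollification changes each of the three functions by $O(\delta^{r'})$. Let $V_\delta\triangleq V^**\omega_\delta$. The commutator identity used in [22] reads
$$XV_\delta(\zeta)-\big((XV^*)*\omega_\delta\big)(\zeta)=\int V^*(\zeta')\operatorname{div}_{y'}\big[(h(y')-h(y))\,\omega_\delta(\zeta-\zeta')\big]\,d\zeta'.$$
The kernel is bounded in $L^1$. Replacing $V^*$ by its Taylor polynomial at $\zeta$ therefore changes the integral by $O(\delta^{r'})$. For the polynomial, integration by parts gives the mollification of a smooth function that vanishes at $\zeta$. This is also $O(\delta^{r'})$, by the moment conditions. Hence $V_\delta$ satisfies the asserted estimate with right side $C\delta^{r'}$.

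Set $\delta=d^{-r/r'}$, and multiply $V_\delta$ by a fixed cutoff equal to one near $\mathcal X$. The simultaneous Jackson theorem [23] gives a polynomial of degree at most $d$ whose $C^1$ error on $\mathcal X$ is at most
$$Cd^{-J}\|V_\delta\|_{C^{J+1}}\le Cd^{-J}\delta^{-J-1}.$$
For large $J$, this is $O(d^{-r})$.

(b) Bernstein's inequality, applied to differences of approximants of degrees $2^i$, shows that an error $O(d^{-r})$ implies $C^{r''}$ regularity in the interior of $\mathcal X$ for every $r''<r$. This contradicts Theorem 2(b). Finally, if $\partial_y\hat V$ were bounded along a subsequence, then $V^*$ would be locally Lipschitz in $y$. By Lemma 2, it would then be locally Lipschitz in $(e,y)$, which is excluded when $\theta(\nu)<1$. ∎

## VI. Conclusion

The regularity of the optimal tracking value function is analyzed for smooth control affine systems with feasible desired trajectories and a uniformly stabilizable linearization. Near zero tracking error, its Hölder exponent at almost every desired state is at least twice the optimal decay rate divided by the largest Lyapunov exponent of the reference, when the latter is positive. For generic data and nonresonant measures, this is the exact exponent. In that setting, differentiability fails when the reference separates more than twice as fast as the error decays. Critics with small Bellman error still exist, but their derivatives with respect to the desired state grow without bound as they converge.

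The results are local in the tracking error, and the converse does not cover the cases excluded by (N1) and (N2). Theorem 3 establishes the existence of accurate critics, and not the convergence of an update law. An actor-critic analysis that accommodates the growth of the critic gradient remains to be developed.
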